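# Sum Capacity of Gaussian Multiple-Access Channels with Finite Batteries and Lossy Energy Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $K$-user Gaussian multiple-access channel (MAC) whose users harvest energy, store it in finite batteries, and exchange it over an arbitrary lossy network. Channel gains and battery sizes equal one, and the noise variance $\sigma^2$ is at most one. Energy arrivals lie in $[0,1]$, are independent across users and i.i.d. in time, and have means at least $\mu$. The users know the arrivals causally, the receiver does not know them, and transfers do not depend on messages.

We prove that the sum capacity is within $O(\ln(2/\mu))$ of $\frac12\ln(F/\sigma^2)$, where $F$ is the largest total constant power that the network can supply with outage probability $K^{-2}$ per user. The gap is independent of $K$, $\sigma^2$ and the network. For identically distributed arrivals we also show that:

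1. On a $d$-dimensional grid with path-loss exponent $\gamma$, when arrivals vanish with positive probability, the loss relative to infinite batteries is bounded for $\gamma\le d$ and equals $\frac{\gamma}{2(\gamma+d)}\ln\ln K+O(1)$ for $\gamma>d$.
2. With one fixed positive efficiency on all links, a scalar equation determines the sum capacity up to $o(1)$ as $K\to\infty$.

**Index Terms.** Multiple-access channel, sum capacity, energy harvesting, energy cooperation, finite battery.

## I. Introduction

Large sensor networks can avoid battery replacement by harvesting ambient energy. Since the harvest is random, some sensors run dry while others overflow. *Energy cooperation* [2] lets them send energy to one another at the price of a transfer loss. A basic design question is how much capacity this provides.

Dong, Chen and Fan [1] answered the question for the Gaussian MAC with infinite batteries. Their capacity region depends on the arrivals only through their means, and a fixed transfer rule achieves each boundary point. With equal channel gains, their result implies that cooperation cannot increase the sum capacity. An infinite battery already removes the fluctuations against which cooperation would protect.

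This paper treats finite batteries. We show that the governing quantity is then the *firm power* of the energy network, that is, the constant power it can deliver to almost all users almost all of the time. Under Assumptions A1–A3 below, firm power determines the sum capacity of every transfer network within a gap that depends only on the smallest mean arrival. We then evaluate it for power-law transfer losses, where a phase transition occurs when the path-loss exponent equals the dimension. For uniform losses we reduce the gap to $o(1)$.

The main work is in the converse. Encoders may react to the arrivals in arbitrary ways, and may even describe them to the receiver coherently. We show that any good code nevertheless contains an energy policy that meets a fixed demand on a possibly very rare set of arrivals. A causal coupling then converts this into a policy for typical arrivals.

### A. Related Works

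Ozel and Ulukus [4] found the single-user capacity with an infinite battery. Shaviv, Nguyen and Özgür [5] approximated it within 3.85 bits for a finite battery.

The closest finite-battery result is by Inan, Shaviv and Özgür [6], for the MAC without energy cooperation. Their gap is 1.77 bits if the receiver knows the arrivals. If it does not, their gap is $2.85+K$ bits, which they reduce to 3.85 bits when all users see the same arrivals. They observe that independent arrivals appear to carry a penalty, but their outer bound involves only mean arrivals and cannot detect one. We treat independent arrivals, with any transfer network, and obtain a gap that does not grow with $K$. Unlike theirs, it depends on $\mu$.

Energy cooperation has also been studied as a throughput problem with arrivals known in advance [2], [3]. The policy in Theorem 3 transfers only overflow, and only to cover an immediate shortage, in the spirit of the procrastinating policies of [3]. The interplay between storage and spatial sharing in power grids was studied in [7]. The term "firm power" comes from power engineering.

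Our achievability proofs use the entropy penalty and the geometrically decaying reserve of [5], [6]. The converse uses Marton's coupling [8] and Esseen's characteristic-function method [9]. The recursion in Appendix B resembles that of Derrida and Retaux [10].

*Notation:* Rates are in nats, $x_+=\max\{x,0\}$, $\mathrm e$ is Euler's number, and $\mathbf I$ is the identity matrix. The constants $c,c_0,c_1$ are absolute.

## II. System Model

### A. Energy Harvesting Model

There are $K\ge2$ users. In slot $t$ the receiver observes

$$Y(t)=\sum_{k=1}^K X_k(t)+Z(t),$$

where the $Z(t)$ are independent $\mathcal N(0,\sigma^2)$ variables. User $k$ harvests $e_k(t)$. We assume the following throughout.

- **A1.** Each battery has size $1$, and $0<\sigma^2\le1$.
- **A2.** The $e_k(t)\in[0,1]$ are independent over $k$ and $t$. Their laws may depend on $k$ but not on $t$, and their means are at least $\mu>0$.
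- **A3.** The users learn all arrivals causally. The receiver knows only their laws.

### B. Energy Cooperation Model

In slot $t$, user $k$ sends energy $\delta_{kj}(t)$ to user $j$, who receives $\alpha_{kj}\delta_{kj}(t)$. The efficiencies $\alpha_{kj}\in[0,1]$ are arbitrary. We write $\delta_{kk}(t)$ for the energy that user $k$ keeps, and set $\alpha_{kk}=1$. The user then draws $g_k(t)$ from its battery, leaving $r_k(t)$. All these quantities are nonnegative, and energy may be discarded. The constraints are as follows.

CSTR1 (*Energy Causality*):

$$\sum_j\delta_{kj}(t)\le r_k(t-1)+e_k(t).$$

CSTR2 (*Finite Battery*):

$$g_k(t)+r_k(t)\le\min\Big\{1,\sum_j\alpha_{jk}\delta_{jk}(t)\Big\}.$$

Batteries start empty unless stated otherwise.

### C. Policies, Codes and Firm Power

**Definition 1.** A *policy* is a triple $(\delta,g,r)$ that satisfies CSTR1–2 and whose values in slot $t$ are functions of the arrivals up to slot $t$.

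**Definition 2.** In a *code*, the users have independent uniform messages $W_k$. The quantities $X_k(t)$, $\delta_{kk}(t)$ and $r_k(t)$ are functions of $W_k$ and the arrivals up to slot $t$. The transfers $\delta_{kj}(t)$, $j\ne k$, are functions of those arrivals only, so that, as in [1], they carry no messages. CSTR1–2 must always hold with $g_k(t)=X_k(t)^2$. The *sum capacity* $C_{\rm sum}$ is the supremum of the total rates achievable with vanishing average error probability.

**Definition 3.** A vector $\boldsymbol p\in[0,1]^K$ is *firm* if some policy satisfies

$$\Pr\{g_k(t)<p_k\}\le K^{-2}$$

for all $k$ and all sufficiently large $t$. The *firm power* $F$ is the supremum of $\sum_kp_k$ over firm vectors.

## III. The Sum Capacities

We first treat arbitrary networks, and then two families for which the answer is explicit.

### A. Gaussian MAC with Arbitrary Energy Cooperation

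**Theorem 1.** *There is an absolute constant $c$ such that, under A1–A3, for every $K\ge2$ and every efficiency matrix,*

$$\Big|C_{\rm sum}-\frac12\ln\frac{F}{\sigma^2}\Big|\le c\ln\frac2\mu .$$

*Proof:* See Appendix A.

The definition of $F$ involves neither the channel nor any code. Theorem 1 is therefore an approximate separation theorem. The energy network should be operated to provide reliable constant powers, and no joint design of coding and energy management can gain more than a bounded number of nats.

**Remark 1.** Channel gains $h_k\in[h,1]$ increase the gap by at most $\ln(1/h)$. For the converse, the $h_kX_k$ are admissible inputs of the unit-gain channel. For achievability, scale input $k$ by $h/h_k$. The achievability proof does not use $\sigma^2\le1$.

### B. Gaussian MAC with Power-Law Transfer Losses

Place the users on the grid $\{1,\dots,N\}^d$, so that $K=N^d$. For $\gamma>0$, let

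$$\alpha_{xy}=(1+\|x-y\|_\infty)^{-\gamma}.$$

**Theorem 2.** *Assume A1–A3, and let all arrivals have one fixed law with $q=\Pr\{e_k(t)=0\}>0$. As $N\to\infty$,*

$$C_{\rm sum}=\begin{cases}\dfrac12\ln\dfrac K{\sigma^2}+O(1),&\gamma\le d,\\[3mm]\dfrac12\ln\dfrac K{\sigma^2}-\dfrac{\gamma}{2(\gamma+d)}\ln\ln K+O(1),&\gamma>d.\end{cases}$$

*The $O(1)$ terms depend only on $d$, $\gamma$ and the arrival law.*

*Proof:* See Appendix B.

**Remark 2.** The infinite-battery sum capacity is $\frac12\ln(K/\sigma^2)+O(1)$ for every $\gamma$. Thus cooperation replaces infinite storage, up to a constant, exactly when $\gamma\le d$. The transition is discontinuous: the coefficient of $\ln\ln K$ jumps from $0$ to $1/4$.

### C. Gaussian MAC with Uniform Transfer Losses

Let $\alpha_{kj}=\alpha\in(0,1]$ for all $k\ne j$, and let all arrivals have one law with mean $\mu$. A lone user who tries to draw $p\in[0,1]$ in every slot behaves as a finite dam [11]:

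$$r(t)=\min\{1-p,\ (r(t-1)+e(t)-p)_+\},\qquad r(0)=0.\tag{1}$$

Its shortage is $s(t)=(p-r(t-1)-e(t))_+$. The recursion is monotone, so $r(t)$ increases stochastically with $t$ and the limit $\ell(p)=\lim_t\mathbb E s(t)$ exists. Since $r(t)$ is nonincreasing in $p$, the function $\ell$ is nondecreasing. Put

$$\beta=\frac1\alpha-1,\qquad p^*=\sup\{p\in[0,1]:p+\beta\ell(p)\le\mu\}.$$

As $0\le\ell(p)\le p$, we have $\alpha\mu\le p^*\le\mu$.

**Theorem 3.** *Assume A1–A3, and fix $\alpha\in(0,1]$, $\sigma^2$ and the common arrival law. As $K\to\infty$,*

$$C_{\rm sum}=\frac12\ln\frac{Kp^*}{\sigma^2}+o(1).$$

*Proof:* See Appendix C.

**Remark 3.** With infinite batteries, $p^*$ is replaced by $\mu$ [1]. The correction $\beta\ell(p)$ is the energy lost in transit when every shortage is covered by other users.

## IV. Numerical Example

Let each arrival be $0$ or $1$ with equal probability. In (1), the latest nonzero arrival is $i$ slots old with limiting probability $2^{-i-1}$. Hence

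$$\ell(p)=2^{-j-1}\big((j+2)p-1\big)\qquad\text{for }\tfrac1{j+1}\le p\le\tfrac1j .$$

Theorem 3 gives the following limiting losses relative to infinite batteries.

| $\alpha$ | $1$ | $0.5$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| $p^*$ | $1/2$ | $5/12$ | $17/61$ | $131/757$ |
| Loss in bits | $0$ | $0.13$ | $0.42$ | $0.77$ |

Even 1% efficiency keeps the loss below one bit when it is available between all pairs. On a planar grid, Theorem 2 gives a bounded loss for $\gamma=2$, and a loss of $\frac13\ln\ln K+O(1)$ nats for $\gamma=4$.

## V. Conclusion

Under A1–A3, firm power determines the sum capacity of every lossy energy network within a gap independent of the number of users. We evaluated the resulting capacity to within $O(1)$ for power-law networks and to within $o(1)$ for uniform networks. For a general network, $F$ remains the value of a stochastic control problem. A closed form for $F$, the full capacity region, and correlated arrivals are left open.

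## Appendix A: Proof of Theorem 1

Let $L_0$ be the least power of two that is at least $16\mu^{-1}\ln K$. Then $L_0<32\mu^{-1}\ln K$. By the Chernoff bound, a user harvests less than $1$ in $L_0$ slots with probability at most $\mathrm e^{-\mu L_0/8}\le K^{-2}$.

We call $K$ *large* if $K\ge(2/\mu)^{c_0}$. Finitely many estimates below bound a fixed polynomial in $L_0$ and $\ln K$ by a fixed positive power of $K$. We choose $c_0$ so that they all hold for large $K$.

### A. Operations on Policies

CSTR1–2 are convex and allow the zero policy. Policies can therefore be averaged and scaled down. We use two further operations.

*Periodization.* Given a $T$-slot policy, repeat it forever, discarding leftover energy after each period, and average its $T$ time shifts. In each slot $t>T$, the resulting draw is $\frac1T\sum_{i=1}^Tg^{(i)}$, where $g^{(i)}$ has the law of $g(i)$.

*Postponement.* Let $g'\ge0$ be causal, with backlog $u(t)=\sum_{i\le t}(g(i)-g'(i))\ge0$. If $u_k(t-1)+g_k(t)+r_k(t)\le1$ always holds, then $g'$ is the draw of a policy. To see this, add $u_k(t-1)$ to $\delta_{kk}(t)$ and $u_k(t)$ to $r_k(t)$.

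Periodizing the policy that charges for $L_0$ slots and draws everything in the last of them gives

$$K/L_0\le F\le K.\tag{2}$$

The first lemma shows that modest reliability can be upgraded to firmness.

**Lemma 1.** *Let $K$ be large. If a $T$-slot policy and constants $a_k(t)\in[0,1]$ satisfy $\sum_{k,t}\mathbb E(a_k(t)-g_k(t))_+\le TK^{2/3}$, then*

$$\frac1T\sum_{k,t}a_k(t)\le1251F.$$

*Proof:* Put $p_k=\frac1T\sum_ta_k(t)$ and $\epsilon_k=\frac1T\sum_t\mathbb E(a_k(t)-g_k(t))_+$. The periodized draw $\tilde g$ satisfies $\mathbb E(p_k-\tilde g_k(t))_+\le\epsilon_k$ for $t>T$.

Retain the users with $p_k\ge K^{-1/12}$ and $\epsilon_k\le K^{-1/6}$. By (2), the others contribute at most $K^{11/12}+K^{5/6}\le F$ to $\sum_kp_k$. For a retained user, Markov's inequality gives $\Pr\{\tilde g_k(t)<p_k/2\}\le2K^{-1/12}$.

For each residue $j$ modulo 25, run the periodized policy only in slots congruent to $j$, ignoring all other arrivals. Postpone each draw so that it is spread evenly over its own slot and the next 24. These 25 policies depend on disjoint sets of arrivals and are therefore independent.

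For all sufficiently large $t$, their average supplies a retained user with at least $p_k/(2\cdot25^2)$ unless all 25 fail. That event has probability at most $(2K^{-1/12})^{25}\le K^{-2}$. The retained $p_k$ thus sum to at most $1250F$. ∎

**Lemma 2.** *Suppose a causal triple $(\delta,g,r)$ satisfies CSTR1–2 on a finite horizon with $e$ replaced by $e+z$, where $z\ge0$ is causal. Then some policy has draws $\hat g\le g$ with $\sum_{k,t}(g-\hat g)\le\sum_{k,t}z$.*

*Proof:* We follow the fraction of each user's energy that was actually harvested. With the convention $0/0=1$, define recursively

$$\theta_k=\frac{\hat r_k(t-1)+e_k(t)}{r_k(t-1)+e_k(t)+z_k(t)},\qquad\hat\delta_{kj}(t)=\theta_k\delta_{kj}(t),\qquad\theta_k'=\frac{\sum_j\alpha_{jk}\hat\delta_{jk}(t)}{\sum_j\alpha_{jk}\delta_{jk}(t)},$$

and set $(\hat g_k(t),\hat r_k(t))=\theta'_k\,(g_k(t),r_k(t))$. By induction $\theta_k,\theta_k'\in[0,1]$, and the new triple is a policy. Since $\alpha_{jk}\le1$,

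$$\sum_k(g_k-\hat g_k+r_k-\hat r_k)(t)\le\sum_{k,j}(\delta_{kj}-\hat\delta_{kj})(t)\le\sum_k\big[(r_k-\hat r_k)(t-1)+z_k(t)\big].$$

Summing over $t$ proves the claim. ∎

Let $\mathsf P$ denote the product law of the arrivals in a block of $L$ slots. The next lemma says that success on a rare set of arrivals already implies a lower bound on $F$.

**Lemma 3.** *Let $K$ be large and $L=L_0$. Partition $\{1,\dots,L\}$ into intervals $B$ of equal length $m$. Suppose that an $L$-slot policy started from full batteries and constants $a_{k,B}\in[0,m]$ satisfy*

$$\sum_{k,B}\Big(a_{k,B}-\sum_{t\in B}g_k(t)\Big)_+\le2L\sqrt K\tag{3}$$

*on a set $A$ with $\mathsf P(A)\ge\exp(-2K^{1/4})$. Then $\sum_{k,B}a_{k,B}\le c_1mLF$, where $c_1=12\cdot1251$.*

*Proof:* Order the $KL$ arrival coordinates by time, breaking ties by user. From the true arrivals $e\sim\mathsf P$ we generate $e'\sim\mathsf P(\cdot\,|A)$ one coordinate at a time, as in [8]. At step $i$, use fresh randomness to couple $e_i$ maximally with the conditional law of $e_i'$ given $e'_{<i}$. Pinsker's inequality, the Cauchy–Schwarz inequality and the chain rule for relative entropy give

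$$\sum_i\Pr\{e_i\ne e_i'\}\le\sqrt{\frac{KL}2\ln\frac1{\mathsf P(A)}}\le\sqrt L\,K^{5/8}.$$

Run the given policy on $e'$, and average it over the fresh randomness. The result is a causal function of $e$. It satisfies CSTR1–2 with extra energy $z_i=\Pr\{e_i\ne e_i'\mid e\}$. By convexity, it satisfies (3) almost surely.

Precede it by $L$ charging slots, and use extra energy in the last of them to fill any battery that is not full. The expected amount is at most $K\cdot K^{-2}\le1$. Lemma 2 now gives a $2L$-slot policy whose interval draws $G_{k,B}\le m$ satisfy

$$\sum_{k,B}\mathbb E(a_{k,B}-G_{k,B})_+\le2L\sqrt K+\sqrt L\,K^{5/8}+1\le K^{2/3}.$$

Scale this policy by $1/(4m)$, and spread the draws of each interval evenly over the following $m$ slots. The backlog is at most $1/2$, so this postponement is allowed. Finally, apply Lemma 1 with $T=3L$ and demand $a_{k,B}/(4m^2)$ in each of those $m$ slots. ∎

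### B. A Block Converse

In this subsection $K$ is large and $L$ is any integer with $1\le L\le L_0$.

**Lemma 4.** *Let $\xi_1,\dots,\xi_K\in\mathbb R^L$ be independent with $\|\xi_k\|\le2\sqrt L$. If $D=\sum_k\operatorname{Cov}(\xi_k)$ has $\nu$ eigenvalues above $\sqrt K$, then*

$$\mathbb E\exp\Big(-\tfrac14\big\|\textstyle\sum_k\xi_k\big\|^2\Big)\le K^{-\nu/8}.$$

*Proof:* We may assume $\nu\ge1$. Let $u$ be a centered Gaussian vector on the span of the corresponding eigenvectors, with variance $K^{-1/5}$ per coordinate. Then $\exp(-\|x\|^2/4)\le\mathbb E_u\mathrm e^{\mathrm i\langle u,x\rangle}$ for every $x$. The quantity to be bounded is therefore at most $\mathbb E_u\prod_k|\chi_k(u)|$, where $\chi_k$ is the characteristic function of $\xi_k$.

Let $\xi_k'$ be an independent copy of $\xi_k$. Recall that $\cos y\le1-y^2/3$ on $[-1,1]$. For fixed $u$ with $\|u\|\le1/(4\sqrt L)$, this gives

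$$|\chi_k(u)|^2=\mathbb E\cos\langle u,\xi_k-\xi_k'\rangle\le\exp\big(-\tfrac23u^{\sf T}\operatorname{Cov}(\xi_k)u\big).$$

For such $u$ the product is at most $\exp(-\sqrt K\|u\|^2/3)$. Integrating, and using a Chernoff bound for the remaining $u$, we obtain the upper bound

$$\big(1+\tfrac23K^{3/10}\big)^{-\nu/2}+2^{\nu/2}\exp\Big(-\frac{K^{1/5}}{64L}\Big).$$

For large $K$, each term is at most $\frac12K^{-\nu/8}$. ∎

A *certificate of rank* $\rho\in\{0,\dots,L\}$ consists of:

- an $L$-slot policy started from full batteries, with draws $g_k^e(t)$ under arrivals $e$;
- a set $A$ with $\mathsf P(A)\ge\exp(-2K^{1/4})$;
- a subspace $\mathcal U\subseteq\mathbb R^L$ of dimension at most $\rho$;
- jointly distributed random vectors $x_k$ and $x_k^e$, $e\in A$, in $\mathbb R^L$.

We require that, for all $k$, $t$ and $e\in A$,

$$\mathbb E\,x_k(t)^2\le1,\qquad\mathbb E\,x_k^e(t)^2\le g_k^e(t),\qquad\sum_k\mathbb E\|\Pi_{\mathcal U^\perp}(x_k-x_k^e)\|^2\le2L\sqrt K,\tag{4}$$

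where $\Pi$ denotes orthogonal projection. With $\Sigma=\sum_k\mathbb E\,x_kx_k^{\sf T}$, the *value* of the certificate is

$$\frac1{2L}\ln\det\frac{\Sigma+3\mathbf I}{\sigma^2}-\Big(\frac{\rho\ln K}{8L}-1\Big)_+.\tag{5}$$

Let $\Gamma_L$ be the supremum of all values. The zero certificate shows that $\Gamma_L\ge\frac12\ln(3/\sigma^2)$.

**Lemma 5.** $C_{\rm sum}\le\Gamma_L+K^{-1/5}$.

*Proof:* Take a code whose length $n$ is a multiple of $L$, padding it if necessary. Write $W=(W_1,\dots,W_K)$. By Fano's inequality, it suffices to bound $I(W;Y^n)/n$. Let $E_b$ and $Y_b$ be the arrivals and outputs in block $b$.

*Step 1: side information.* Given the past $E_{<b}$ and $E_b=e$, the input of user $k$ in block $b$ is a function $X_k^e\in[-1,1]^L$ of $W_k$. With expectations taken over the messages, define

$$x_k^e=X_k^e-\mathbb EX_k^e,\qquad\bar S^e=\sum_k\mathbb EX_k^e,\qquad\Sigma^e=\sum_k\operatorname{Cov}(X_k^e).$$

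Let $V_b$ list the entries of $\bar S^{E_b}$ and $\Sigma^{E_b}$, rounded down to multiples of $1/L$. It is a function of $E_{\le b}$ and takes at most $\Lambda=(2KL+1)^{L+L^2}$ values. Put $V=(V_b)_b$, and define

$$i_b=\ln\frac{\Pr(V\mid E_{\le b})}{\Pr(V\mid E_{<b})},\qquad J_b=\mathbf 1\{i_b\le K^{1/4}\},\qquad\Omega_b=(V,E_{<b},J_b).$$

The arrivals are independent of $W$, and $Y_{<b}$ is determined by $W$, $E_{<b}$ and the past noise. Hence

$$I(W;Y^n)\le I(W;Y^n|V)\le\sum_b\big[h(Y_b|V_b)-h(Y_b|W,\Omega_b)\big].\tag{6}$$

We bound the bracket separately for each value $\omega$ of $\Omega_b$. Let $v$ be the value of $V_b$ that $\omega$ specifies, and let $\Sigma^e$ come from any history with $V_b=v$. The messages are independent, so the covariance of $Y_b$ given the arrivals is $\Sigma^{E_b}+\sigma^2\mathbf I$. The rounding then gives $\operatorname{Cov}(Y_b|V_b=v)\preceq\Sigma^e+3\mathbf I$, and so

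$$h(Y_b|V_b=v)\le\tfrac12\ln\det\big(2\pi\mathrm e(\Sigma^e+3\mathbf I)\big).\tag{7}$$

The subtracted entropy is at least that of the noise. The bracket is thus always at most

$$\frac L2\ln\frac{K+3}{\sigma^2}\le L\Big(\Gamma_L+\frac12\ln K\Big).$$

*Step 2: most conditional laws are diffuse.* Call $\omega$ *good* if $J_b=1$ and $\Pr\{J_b=1|V,E_{<b}\}\ge\frac12$. The probability that $\Omega_b$ is not good is at most $2\Pr\{J_b=0\}$.

By telescoping, $\sum_b\mathbb E\,i_b=H(V)\le(n/L)\ln\Lambda$. Also $\mathbb E(-i_b)_+\le1$, because $\mathbb E\,\mathrm e^{-i_b}\le1$. By Markov's inequality, the probability that $\Omega_b$ is not good, averaged over $b$, is at most $2(\ln\Lambda+1)K^{-1/4}$. Its product with $\frac12\ln K$ is at most $K^{-1/5}$.

It remains to bound the bracket by $L\Gamma_L$ for good $\omega$. Fix such a value, which also fixes the past. Let $\mathsf Q$ be the conditional law of $E_b$. Given $(V,E_{<b})$, the block $E_b$ has density $\mathrm e^{i_b}$ with respect to $\mathsf P$. Therefore

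$$\mathsf Q\le2\exp(K^{1/4})\,\mathsf P.\tag{8}$$

*Step 3: entropy caused by the arrivals.* Put $D(e,e')=\sum_k\operatorname{Cov}(X_k^e-X_k^{e'})$, and let $\nu(e,e')$ count its eigenvalues above $\sqrt K$. Let $\rho$ be the least integer with

$$(\mathsf Q\otimes\mathsf Q)\{\nu\le\rho\}\ge K^{-L}.$$

Then $\mathbb E_{\mathsf Q\otimes\mathsf Q}K^{-\nu/8}\le K^{-L}+K^{-\rho/8}\le2K^{-\rho/8}$.

Add independent Gaussian noise $Z'$ to $Y_b$ so that the resulting $Y_b'$ has noise variance $1$. Every density $f$ has entropy at least $-\ln\int f^2$. Applying this for each message, then Jensen's inequality, and then Lemma 4 for each fixed pair $(e,e')$, we get

$$\begin{aligned}h(Y_b'|W,\omega)&\ge\frac L2\ln4\pi-\ln\mathbb E_{e,e'}\mathbb E_W\exp\Big(-\tfrac14\Big\|\sum_k(X_k^e-X_k^{e'})\Big\|^2\Big)\\&\ge\frac L2\ln4\pi+\frac\rho8\ln K-\ln2 .\end{aligned}$$

The added noise raised the entropy by $I(Z';Y_b'|W,\omega)$. This is at most its value when the channel inputs are known, namely $\frac L2\ln(1/\sigma^2)$. Combining this with the trivial bound from the noise entropy gives

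$$h(Y_b|W,\omega)\ge\frac L2\ln(2\pi\mathrm e\sigma^2)+\Big(\frac\rho8\ln K-L\Big)_+.\tag{9}$$

*Step 4: the certificate.* Choose $e_0$ consistent with $v$ such that $\mathsf Q\{e:\nu(e_0,e)\le\rho\}\ge K^{-L}$. Partition this set according to the entries of $D(e_0,e)$, rounded down to multiples of $1/L$. There are at most $(8KL+1)^{L^2}$ classes. By (8), the class $A$ of largest $\mathsf Q$-measure satisfies $\mathsf P(A)\ge\exp(-2K^{1/4})$.

Fix $e_1\in A$, and let $\mathcal U$ be spanned by the eigenvectors of $D(e_0,e_1)$ with eigenvalues above $\sqrt K$. For $e\in A$, the matrices $D(e_0,e)$ and $D(e_0,e_1)$ differ by at most $1$ in operator norm. The trace of $D(e_0,e)$ on $\mathcal U^\perp$ is therefore at most $L(\sqrt K+1)$.

Finally, average the code's constraints CSTR1–2 in this block over the messages. This gives a policy with $g_k^e(t)=\mathbb EX_k^e(t)^2$, which remains feasible if the batteries start full. With $x_k=x_k^{e_0}$, all conditions in (4) hold. By (7) and (9), the bracket in (6) is at most $L$ times the value of this certificate. ∎

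### C. Sum Capacity Upper Bound

Suppose first that $K$ is not large. Revealing the arrivals to the receiver and using (2) gives

$$C_{\rm sum}\le\tfrac12\ln(1+K/\sigma^2)\le\tfrac12\ln(F/\sigma^2)+\tfrac12\ln(2L_0).$$

The last term is $O(\ln(2/\mu))$.

Now let $K$ be large, and take a certificate of rank $\rho$ with $L=L_0$. Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $\Sigma$, and put $\rho'=\rho+1$.

Fix a power of two $m\le L$, and partition the block into intervals $B$ of length $m$. Let $\Pi_B$ project onto the vectors that are supported on $B$ and orthogonal to $\mathcal U$. Then $\Pi=\sum_B\Pi_B$ projects onto a subspace of $\mathcal U^\perp$ of dimension at least $L-\rho'L/m$.

Set $a_{k,B}=\frac12\mathbb E\|\Pi_Bx_k\|^2\le m$. For $e\in A$, the triangle inequality and (4) give

$$a_{k,B}\le\sum_{t\in B}g_k^e(t)+\mathbb E\|\Pi_B(x_k-x_k^e)\|^2.$$

By (4), the last terms sum to at most $2L\sqrt K$, so (3) holds on $A$. Lemma 3 yields

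$$\sum_{i>\rho'L/m}\lambda_i\le\operatorname{tr}(\Pi\Sigma)=2\sum_{k,B}a_{k,B}\le2c_1mLF.\tag{10}$$

For $2\rho'\le j\le L$, let $m$ be the least power of two that is at least $2\rho'L/j$. The left side of (10) is then at least $j\lambda_j/2$. Hence

$$\lambda_j\le16c_1\rho'F(L/j)^2.$$

This also holds for $j<2\rho'$, since (2) gives $\lambda_j\le KL/j\le jF(L/j)^2$.

We have $F\ge1$, $\prod_j(L/j)\le\mathrm e^L$ and $\ln K/(8L)\ge\mu/256$. The value (5) is therefore at most

$$\frac12\ln\frac F{\sigma^2}+\frac12\ln(17c_1)+2+\Big[\frac12\ln(\rho+1)-\frac{\mu\rho}{256}\Big].$$

For every $\rho$, the bracket is at most $\frac12\ln(128/\mu)$. Lemma 5 completes the upper bound.

### D. Achievability

Let $\boldsymbol p$ be firm, with total $P\in(0,K]$. Let $O(t)$ indicate that its policy meets all $K$ demands in slot $t$. Then $\Pr\{O(t)=0\}\le1/K$ for all sufficiently large $t$.

We add a reserve so that the gap does not grow as $\sigma\to0$. Call slot $t$ a *refill* if $e_1(t)\ge\mu/2$, which has probability at least $\mu/2$. Let $\tau(t)$ be the time since the latest refill, with $\tau(t)=\infty$ before the first. User 1 alone can draw $(\mu/2)^2(1-\mu/2)^{\tau(t)}$. The average of the two policies supplies at least

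$$\phi_k(t)=\tfrac12p_kO(t)+\mathbf 1\{k=1\}\tfrac{\mu^2}8(1-\mu/2)^{\tau(t)}.$$

Send $X_k(t)=\sqrt{\phi_k(t)}\,U_k(t)$, with independent symbols $U_k(t)$ uniform on $[-1,1]$. Restarting every $n$ slots creates a memoryless MAC with vector inputs. The sum rate $I(U;Y^n)/n$ is therefore achievable [12].

The array $\phi$ is independent of $U$ and is determined by two binary sequences. The entropy power inequality [12] gives

$$I(U;Y^n)\ge I(U;Y^n|\phi)-2n\ln2\ge\sum_{t=1}^n\mathbb E\,\frac12\ln\Big(1+\frac{2\sum_k\phi_k(t)}{\pi\mathrm e\sigma^2}\Big)-2n\ln2 .$$

Here

$$\sum_k\phi_k(t)\ge\frac{\mu^2}8P\,(1-\mu/2)^{\tau(t)}K^{O(t)-1}.$$

Moreover, $\Pr\{\tau(t)=\infty\}\to0$ and $\mathbb E[\tau(t);\tau(t)<\infty]\le2/\mu$. Dropping the nonnegative contribution of the event $\tau(t)=\infty$ and letting $n\to\infty$, we obtain

$$C_{\rm sum}\ge\frac12\ln\frac P{\sigma^2}-\ln\frac1\mu-\frac12\ln(4\pi\mathrm e)-\frac32-2\ln2 .$$

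Taking the supremum over firm vectors proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

By Theorem 1 and (2), it suffices to show that $F=\Theta\big(K(\ln K)^{-\gamma/(\gamma+d)}\big)$ for $\gamma>d$, and that $F=\Omega(K)$ for $\gamma\le d$. Distances are in the maximum norm.

### A. Upper Bound for $\gamma>d$

Let $R=\lfloor\kappa(\ln K)^{1/(\gamma+d)}\rfloor$ and $T=\lceil R^\gamma\rceil$, where $\kappa>0$ is a small constant. Fix a user $x$, and assign the prices

$$w_y=\big(1+(\|y-x\|-R)_+\big)^{-\gamma}.$$

The triangle inequality gives $\alpha_{zy}w_y\le w_z$. By CSTR1–2, every policy therefore satisfies

$$\sum_yw_y\big(g_y(t)+r_y(t)\big)\le\sum_yw_y\big(r_y(t-1)+e_y(t)\big).\tag{11}$$

Since $\gamma>d$, we have $\sum_yw_y=O(R^d)$ and $\sum_{\|y-x\|>2R}w_y=O(R^{d-\gamma})$.

Let $\boldsymbol p$ be firm, and consider a sufficiently late window of $T$ slots. If $\kappa$ is small enough, then with probability at least $q^{T(4R+1)^d}\ge1/K$ no user within distance $2R$ of $x$ harvests anything in the window. The probability that some user within distance $R$ has an outage in the window is at most $T(2R+1)^dK^{-2}<1/K$.

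Some arrival sequence thus has this drought and no such outage. Summing (11) over the window for that sequence gives

$$\sum_{\|y-x\|\le R}p_y=O(R^d/T)+O(R^{d-\gamma})=O(R^{d-\gamma}).$$

Now sum over $x$. Each user is counted at least $R^d$ times, so $F=O(KR^{-\gamma})$.

### B. Achievability for $\gamma>d$

Define $R$ and $T$ as above, but with $\kappa$ a large constant. Pack disjoint cubes of side $R$ that cover at least half of the users. Inside a cube, all efficiencies are at least $R^{-\gamma}$.

For $T$ slots, each user splits every arrival equally among the members of its cube and stores what it receives. By the Chernoff bound, a given cube harvests at least $\mu TR^d/2$, except with probability $\exp(-\mu TR^d/8)\le1/K$. When it does, each member can draw $\mu/2$ in slot $T$. The expected total shortfall is at most $1$, so Lemma 1 gives $F=\Omega(K/T)=\Omega(KR^{-\gamma})$.

### C. Achievability for $\gamma\le d$

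Put $M=2^d$ and $\theta=\ln(2M^2)$. Use only a largest subcube whose side is a power of two. It contains at least $K/M$ users.

Let the users charge for $T$ slots, where the constant $T$ is chosen so that a battery fails to fill with probability at most $\mathrm e^{-2\theta}$. In slot $T+1$, every user demands $1/2$. Measured in units of $1/2$, a user with a full battery has surplus $1$. Assign every other user deficit $1$.

We plan the transfers of this slot by processing dyadic cubes from small to large. In a cube of side $2^i$, all efficiencies are at least $2^{-i\gamma}\ge M^{-i}$. Use its remaining surplus, at exchange rate $M^{-i}$, to cancel its remaining deficit until one of them is exhausted. Then set

$$\Delta_i=M^{-i}\cdot(\text{remaining surplus})-(\text{remaining deficit}).$$

Thus $\Delta_0=\pm1$, and

$$\Delta_{i+1}=\sum_{j=1}^M\min\big\{\Delta_i^{(j)}/M,\ \Delta_i^{(j)}\big\},$$

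where the $\Delta_i^{(j)}$ belong to the $M$ subcubes and are independent copies of $\Delta_i$. For $\Xi_i=\mathrm e^{\theta(1-\Delta_i)}$, the recursion reads

$$\Xi_{i+1}=\prod_{j=1}^M f\big(\Xi_i^{(j)}\big),\qquad f(y)=\max\big\{y^{1/M},\ \mathrm e^{-\theta(1-1/M)}y\big\}.$$

The tangent to $y^{1/M}$ at $y=2$ has positive intercept. Its slope is $2^{1/M-1}/M$, which is at least $\mathrm e^{-\theta(1-1/M)}$ because $M\ge2$. The tangent therefore dominates $f$ on $[0,\infty)$.

It follows that $\mathbb E\,\Xi_i\le2$ implies $\mathbb Ef(\Xi_i)\le2^{1/M}$, and hence $\mathbb E\,\Xi_{i+1}\le2$. Our choice of $T$ gives $\mathbb E\,\Xi_0\le2$, so the bound holds at every level.

The deficit left at the top level is at most $\Xi/\theta$, whose mean is at most $1$. Lemma 1 gives $F=\Omega(K)$. ∎

## Appendix C: Proof of Theorem 3

### A. Sum Capacity Upper Bound

Fix $L$, and apply Lemma 5 as $K\to\infty$. Implied constants may depend on $L$ and $\alpha$, but not on the certificate.

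A certificate of rank $\rho\ge1$ has value at most

$$\frac12\ln\frac{K+3}{\sigma^2}+1-\frac{\ln K}{8L}.$$

This is eventually below $\frac12\ln(Kp^*/\sigma^2)$, so we need only consider $\rho=0$. Put

$$a_k(t)=\mathbb E\,x_k(t)^2,\qquad\bar a=\frac1K\sum_ka_k,\qquad\bar p=\frac1L\sum_t\bar a(t).$$

The value is then at most $\frac12\ln((K\bar p+3)/\sigma^2)$, and it remains to bound $\bar p$.

For $e\in A$, we have $a_k(t)-g_k^e(t)\le2\big(\mathbb E(x_k(t)-x_k^e(t))^2\big)^{1/2}$. By (4) and the Cauchy–Schwarz inequality,

$$\sum_{k,t}\big(a_k(t)-g_k^e(t)\big)_+=O(K^{3/4}).\tag{12}$$

For a lone user with demands $a\in[0,1]^L$ and arrivals $e$, let $\Psi(a,e)$ be the least external energy that it needs. That is, $\Psi(a,e)$ is the minimum of $\sum_ty(t)$ over nonnegative $y,r$ with $r(0)=1$ and

$$a(t)+r(t)\le\min\{1,\ r(t-1)+e(t)+y(t)\}.\tag{13}$$

The function $\Psi$ lies in $[0,L]$ and is convex in $a$. Moreover, with $\epsilon=(a-g)_+$,

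$$\Psi(a,e)\le\Psi(g,e)+2\sum_t\epsilon(t).$$

To verify this, take a solution for $g$, replace $r$ by $(r-\epsilon)_+$, and add $\epsilon(t)+\epsilon(t-1)$ to $y(t)$, where $\epsilon(0)=0$.

Under the certificate's policy, let $y_k$ be the total energy that user $k$ receives from other users. Then $\Psi(g_k^e,e_k)\le y_k$. Receiving $y_k$ wastes $\beta y_k$ in transit, so

$$\sum_{k,t}g_k^e(t)+\beta\sum_ky_k\le K+\sum_{k,t}e_k(t).$$

Together with (12), this shows that on $A$,

$$\sum_k\Big[\sum_t\big(a_k(t)-e_k(t)\big)+\beta\Psi(a_k,e_k)\Big]\le K+O(K^{3/4}).$$

Under $\mathsf P$, the summands are bounded and independent. By Hoeffding's inequality, their sum falls $K^{3/4}$ below its mean with probability $\exp(-\Omega(\sqrt K))$, which is less than $\mathsf P(A)$. The mean is thus also at most $K+O(K^{3/4})$. By convexity,

$$L\bar p+\beta\,\mathbb E\Psi(\bar a,e)\le L\mu+1+O(K^{-1/4}).\tag{14}$$

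We claim that $L\ell(\bar p)\le\mathbb E\Psi(\bar a,e)+1$. Use a minimizer for $\bar a$ in each of a sequence of blocks, buying one extra unit at the start of each block, and average the $L$ time shifts. After a bounded initial purchase, this gives a possibly noncausal solution $(y,r')$ of (13) with constant demand $\bar p$. Its long-run mean purchase per slot is $(\mathbb E\Psi(\bar a,e)+1)/L$.

Compare this solution with the dam (1) at $p=\bar p$. Checking the cases $s(t)=0$ and $s(t)>0$ separately gives

$$(r'(t)-r(t))_+\le(r'(t-1)-r(t-1))_++y(t)-s(t).$$

Hence $\sum_ts(t)\le1+\sum_ty(t)$ on every path and over every horizon. This proves the claim.

Now (14) gives $\bar p+\beta\ell(\bar p)\le\mu+1/(\alpha L)+o(1)$. Since $\ell$ is nondecreasing,

$$\bar p\le p^*+\frac1{\alpha L}+o(1).$$

Letting $K\to\infty$ and then $L\to\infty$ proves the upper bound.

### B. Achievability

Fix $0<p<p^*$, so that $p+\beta\ell(p)<\mu$. Each user follows (1), with shortage $s_k(t)$ and overflow $v_k(t)=(r_k(t-1)+e_k(t)-1)_+$. Energy balance gives $\mathbb Ev_k(t)\to\mu-p+\ell(p)$. Consequently,

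$$\lim_{t\to\infty}\mathbb E[\alpha v_k(t)-s_k(t)]=\alpha\big(\mu-p-\beta\ell(p)\big)>0.$$

If $\alpha\sum_kv_k(t)\ge\sum_ks_k(t)$, the overflow covers every shortage and all users draw $p$. Otherwise all users stay silent and discard energy as needed to follow (1). The users' recursions remain independent. By Hoeffding's inequality, after an initial period each slot is silent with probability at most $\varepsilon_K=\exp(-\Omega(K))$.

In the remaining slots, user 1 sends a symbol uniform on $[-\sqrt p,\sqrt p]$, and every other user sends an equiprobable $\pm\sqrt p$. The uniform symbol exactly fills the gaps of the lattice formed by the others. By the standard asymptotics of binomial entropy, the sum $S$ of the inputs satisfies

$$h(S)=H\big(\mathrm{Bin}(K-1,\tfrac12)\big)+\ln(2\sqrt p)=\tfrac12\ln(2\pi\mathrm eKp)+o(1).$$

As in Appendix A-D, restart after long frames and subtract the entropy of the pattern of silent slots. With $H_2$ the binary entropy function,

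$$C_{\rm sum}\ge(1-\varepsilon_K)\Big[h(S)-\tfrac12\ln(2\pi\mathrm e\sigma^2)\Big]-H_2(\varepsilon_K)=\frac12\ln\frac{Kp}{\sigma^2}+o(1).$$

Letting $p\uparrow p^*$ proves Theorem 3. ∎
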